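# Multiscale Online Learning without Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiscale algorithms for prediction with expert advice are told which expert has which loss range. We study the problem when the available information does not tell the $K$ experts apart. For every compact set of loss vectors that is closed under permutations, and for every horizon $T$, we determine the minimax regret up to a universal constant factor. The familiar term $(\ln K)/\eta$ becomes a sum $\sum_k 1/(k\eta_k)$ with one learning rate per rank, each given by a deterministic analog of Massart's condition. If ranges $\sigma_1\ge\dots\ge\sigma_K$ are assigned to the experts in an unknown order and $T\ge1+\ln K$, the minimax regret is of order $\sqrt{T\sum_k\sigma_k^2/k}$. We also give a parameter-free algorithm that is optimal on every loss sequence in the following sense: any algorithm suffers a constant fraction of its regret on some sequence obtained by reordering the rounds, permuting the experts within each round, and negating rounds. This guarantee extends to Hermitian matrix losses. For i.i.d. vector losses with hidden ranges and a positive gap, the same algorithm has constant expected pseudoregret.

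## 1 Introduction

When the losses of $K$ experts lie in $[-\sigma,\sigma]$, the Hedge algorithm has regret $O(\sigma\sqrt{T\ln K})$ after $T$ rounds [Freund and Schapire, 1997]. This bound is pessimistic if only a few experts can have losses as large as $\sigma$. Multiscale algorithms address this by giving each expert a learning rate adapted to its own range [Foster et al., 2017a, Bubeck et al., 2019, Chen et al., 2021]. The MUSCADA algorithm of Pérez-Ortiz and Koolen [2022] also has constant pseudoregret on easy stochastic data. Its authors propose as a test case an example of Talagrand [2014, Chapter 2], which we take to mean the ranges $\sigma_k=(1+\ln k)^{-1/2}$.

Multiscale tunings rely on labels: the learner must know which expert has which range. Many natural assumptions carry no such information. A bound on a symmetric norm, a sparsity constraint, or a limit on the number of outliers says how many losses can be large, but not whose. We therefore ask: *what is the minimax regret when the constraints treat all experts alike, and can it be attained without knowing the constraints?*

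We answer the first part for all compact permutation-invariant sets of losses, and the second for those that are also closed under negation. Our algorithm, RANKADA (rank adaptive), lets the learning rate of an expert depend on its current weight instead of its identity. The lower bounds come from a knockout tournament among the experts. For the parameter-free version, the algorithm's own tuning determines which rounds to use in each stage of that tournament.

**Setting.** There are finitely many experts, $K\ge2$. In round $t$, the learner uses the past losses to choose a distribution $\boldsymbol w_t\in\mathcal P(K)$, and then observes $\boldsymbol\ell_t\in\mathbb R^K$. We write $\boldsymbol L_t=\sum_{s\le t}\boldsymbol\ell_s$, $R_{t,k}=\sum_{s\le t}\langle\boldsymbol w_s,\boldsymbol\ell_s\rangle-L_{t,k}$, and $\mathcal R_t=\max_kR_{t,k}$. For $\mathcal L\subseteq\mathbb R^K$, the minimax regret $\mathcal V_T(\mathcal L)$ is the infimum over algorithms of the supremum of $\mathcal R_T$ over sequences in $\mathcal L$. Since the loss is linear in the weights, randomizing them does not help.

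**Existing results.** Several permutation-invariant cases have been treated separately. The $p$-norm algorithms give regret $O(\sqrt{p\sum_t\|\boldsymbol\ell_t\|_p^2})$ for a fixed $p\ge2$ [Gentile, 2003, Orabona and Pál, 2018]. Kwon and Perchet [2016] found the rates $\sqrt{T\ln s}$ for $s$-sparse gains and $\sqrt{Ts(\ln K)/K}$ for $s$-sparse losses. Without knowing individual ranges, Chen et al. [2021] obtain a bound on $R_{T,k}$ with leading term $\sqrt{\ln(KT)\sum_t\ell_{t,k}^2}$. In the worst case, this charges $\ln K$ at the largest scale.

For general centrally symmetric convex sets, Srebro et al. [2011] showed that mirror descent is nearly optimal with a regularizer defined through a supremum over martingales. Gatmiry et al. [2024] compute near-optimal regularizers in time exponential in the dimension. Neither result gives a formula for the regret. The closest notion of optimality on individual sequences is that of Foster et al. [2017b]. In supervised learning with linear classes, they match the empirical Rademacher complexity up to lower-order terms and a factor that depends on the norm. This factor is $O(\ln K)$ for the supremum norm.

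### 1.1 Main results

Let $\boldsymbol\ell^\circ$ be the vector $\boldsymbol\ell$ with its average entry subtracted from each coordinate. For $\theta\ge0$ and $\beta\in[0,1]$, and with the convention $0/0=0$, define

$$H_\theta(x)=\frac{x^2}{\theta+|x|},\qquad M_k(\boldsymbol\ell;\theta,\beta)=\frac1k\max_{|S|\le k}\ \sum_{i\in S}\big\{H_\theta(\ell^\circ_i)-\beta\ell^\circ_i\big\}.\tag{1}$$

The maximum is over sets of experts, including the empty set.

**Worst-case bounds.** Massart's condition bounds the second moment of an excess loss by a multiple of its mean. The inequality $M_k\le\lambda$ is a deterministic version of it. It concerns groups of $k$ experts, measures excess loss relative to the average expert, and allows slack $\lambda$.

**Definition 1.1** (Margin constant at rank $k$). For compact $\mathcal L$ and $\lambda>0$, let $c_k(\lambda)$ be the least $\theta\ge0$ for which some $\beta\in[0,1]$ satisfies $M_k(\boldsymbol\ell;\theta,\beta)\le\lambda$ for all $\boldsymbol\ell\in\mathcal L$.

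The least value exists because the feasible pairs $(\theta,\beta)$ form a closed set that contains $(\theta,0)$ for large $\theta$.

**Theorem 1.2** (Minimax regret). *Let $\mathcal L\subset\mathbb R^K$ be nonempty, compact, and closed under permutations of the coordinates. For every $T\ge1$,*

$$\frac{\Gamma_T}{42}\le\mathcal V_T(\mathcal L)\le68\,\Gamma_T,\qquad\text{where}\quad\Gamma_T=\inf_{\lambda>0}\Big\{\lambda T+\sum_{k=1}^K\frac{c_k(\lambda)}k\Big\}.$$

The set need not be convex or closed under negation. The upper bound uses RANKADA with parameters tuned to $\mathcal L$ and $T$.

**Individual sequences.** Let $J=\lfloor\log_2K\rfloor$. Unless stated otherwise, the index $j$ ranges over the *levels* $0,\dots,J-1$. For a loss sequence and $\boldsymbol\beta\in[0,1]^J$, put

$$B_T^{\boldsymbol\beta}=\inf_{\boldsymbol\theta\in[0,\infty)^J}\Big\{\sum_j\theta_j+\sum_{t\le T}\max_jM_{2^j}(\boldsymbol\ell_t;\theta_j,\beta_j)\Big\},\qquad B_T=B_T^{\boldsymbol0}.\tag{2}$$

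A *rearrangement* of a sequence is obtained by reordering its rounds, permuting the coordinates separately in each round, and multiplying each loss vector by $\pm1$. Rearranging does not change $B_T$.

**Theorem 1.3** (Optimality on every sequence). *Parameter-free RANKADA guarantees $\mathcal R_T\le34B_T$ for all $T$ and all sequences in $\mathbb R^K$. Conversely, for every sequence and every algorithm, there is a rearrangement of the sequence on which that algorithm has regret at least $B_T/28$.*

Up to a universal factor, $B_T$ is therefore the smallest achievable regret bound that is invariant under rearrangements. In particular, one algorithm is within a universal factor of minimax at every horizon, for all sets closed under permutations and negation.

**Hidden scales.** Fix $\sigma_1\ge\dots\ge\sigma_K\ge0$ with $\sigma_1>0$. A sequence has *hidden scales* $\boldsymbol\sigma$ if there is a single permutation $\tau$ such that $|\ell_{t,k}|\le\sigma_{\tau(k)}$ for all $t$ and $k$. Let

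$$Q(\lambda)=\sum_{k:\,\sigma_k>\lambda}\frac{\sigma_k^2}k,\qquad G_T=\inf_{\lambda>0}\Big\{\lambda T+\frac{Q(\lambda)}\lambda\Big\}.$$

**Theorem 1.4** (Hidden scales). *On sequences with hidden scales $\boldsymbol\sigma$, parameter-free RANKADA has regret at most $204\,G_T$. Every algorithm, even one that knows $\boldsymbol\sigma$ and $T$, has regret at least $G_T/23$ on some such sequence. The same bounds hold for the unit ball of any norm that is invariant under permutations and sign changes of the coordinates, with $\sigma_k=1/\|\boldsymbol e_1+\dots+\boldsymbol e_k\|$. If $T\ge1+\ln K$, then*

$$\sqrt{T\textstyle\sum_k\sigma_k^2/k}\ \le\ G_T\ \le\ 2\sqrt{T\textstyle\sum_k\sigma_k^2/k}.$$

For Talagrand's example this gives the order $\sqrt{T\ln(2+\min\{T,\ln K\})}$, against $\sqrt T$ when the labels are known (see Section 2.1).

**Stochastic luckiness.** The same algorithm adapts to data with a gap.

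**Theorem 1.5** (Constant pseudoregret). *Let the losses be i.i.d. with $|\ell_{t,k}|\le\sigma_{\tau(k)}$ for a fixed unknown permutation $\tau$. Suppose that $\mathbf E[\ell_{t,k}-\ell_{t,k^*}]\ge d>0$ for all $k\ne k^*$. Then parameter-free RANKADA satisfies, for all $t$ and a universal constant $C$,*

$$\mathbf E[R_{t,k^*}]\le C\,\frac{Q(d/200)}d.$$

**Outline.** Section 2 presents the algorithm and the upper bounds, and Section 3 the lower bounds. Section 4 treats stochastic data, Section 5 matrix losses, and Section 6 computation. Section 7 discusses the scope of the results. The appendices contain the remaining proofs.

## 2 The RANKADA Algorithm

**Notation.** The symbols $\lesssim$ and $\asymp$ hide universal constants. For $x\in[0,1]$, let $j(x)$ be the largest level with $x\le4^{-j}$, and let $y(x)=\max\{x,4^{-J}\}$. Then

$$4^{-j(x)-1}\le y(x)\le4^{-j(x)}.\tag{3}$$

The quantity $M_k$ is the average of the $k$ largest of the numbers $(H_\theta(\ell_i^\circ)-\beta\ell_i^\circ)_+$. It is therefore nonincreasing in both $k$ and $\theta$.

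The algorithm, shown in Figure 1, maintains inverse learning rates $\boldsymbol\theta\in[0,\infty)^J$. Its regularizer is

$$\Psi_{\boldsymbol\theta}(\boldsymbol p)=\sum_{k=1}^K\psi_{\boldsymbol\theta}(p_k),\qquad\psi_{\boldsymbol\theta}(0)=0,\qquad\psi'_{\boldsymbol\theta}(x)=8\sum_j\theta_j\min\{4^jx,1\}.\tag{4}$$

This function is convex and continuously differentiable. Both $\Psi_{\boldsymbol\theta}$ and its Bregman divergence $D_{\boldsymbol\theta}$ are linear in $\boldsymbol\theta$.

> **Parameters:** $\boldsymbol\beta\in[0,1]^J$. The *parameter-free* version uses $\boldsymbol\beta=\boldsymbol0$.
>
> **Initialization:** $\boldsymbol\theta_0=\boldsymbol0$ and $v_0=0$. For $t=1,2,\dots$
>
> 1. Choose $\boldsymbol p_t\in\arg\min_{\boldsymbol p\in\mathcal P(K)}\langle\boldsymbol p,\boldsymbol L_{t-1}\rangle+\Psi_{\boldsymbol\theta_{t-1}}(\boldsymbol p)$.
> 2. Play $\boldsymbol w_t=\boldsymbol w(\boldsymbol p_t)$, where
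> $$w_k(\boldsymbol p)=p_k-\mu_k+\tfrac1K\textstyle\sum_i\mu_i,\qquad\mu_k=\min\{p_k,\ \beta_{j(p_k)}\,y(p_k)\}.$$
> 3. Observe $\boldsymbol\ell_t$. If $\boldsymbol\ell_t^\circ=\boldsymbol0$, set $\Delta v_t=0$ and $\boldsymbol\theta_t=\boldsymbol\theta_{t-1}$. Otherwise, let $\vartheta_j(\lambda)$ be the least $\theta\ge\theta_{t-1,j}$ with $M_{2^j}(\boldsymbol\ell_t;\theta,\beta_j)\le\lambda$. Let $\Delta v_t$ be the solution $\lambda$ of
> $$\textstyle\sum_j\big(\vartheta_j(\lambda)-\theta_{t-1,j}\big)=\lambda,\tag{5}$$
> and set $\theta_{t,j}=\vartheta_j(\Delta v_t)$.
> 4. Set $v_t=v_{t-1}+\Delta v_t$, so that $v_t=\sum_j\theta_{t,j}$.

Figure 1: RANKADA.

**The shape of the regularizer.** Separable regularizers beyond the entropy are well established [see Audibert and Bubeck, 2010]. The multiscale entropy of Bubeck et al. [2019] has curvature $1/(\eta_kp_k)$ in coordinate $k$. In (4), an expert with weight near $4^{-j}$ has curvature at least of order $\theta_j/p_k$, whichever expert it is. We tune $\theta_j$ to groups of $2^j$ experts instead of $4^j$, which lets us sum over levels without losing a factor $J$. Step 2 moves some weight to the average expert, and this produces the linear term in (1). The resulting inequality is proved in Appendix A.

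**Lemma 2.1.** *For all $\boldsymbol p,\boldsymbol q\in\mathcal P(K)$, $\boldsymbol\ell\in\mathbb R^K$, and $\boldsymbol\theta\in[0,\infty)^J$,*

$$\langle\boldsymbol w(\boldsymbol p)-\boldsymbol q,\boldsymbol\ell\rangle-D_{\boldsymbol\theta}(\boldsymbol q,\boldsymbol p)\le18\max_jM_{2^j}(\boldsymbol\ell;\theta_j,\beta_j).$$

**Choice of learning rates.** Equation (5) balances the cost of a round against the growth of the regularizer. This idea comes from AdaHedge [De Rooij et al., 2014], and MUSCADA also measures time through an implicit equation. Here a whole vector of rates is learned. A charging argument of the ski-rental type [Karlin et al., 1988], also in Appendix A, compares it with the best fixed vector.

**Lemma 2.2.** *Step 3 is well defined. For all $t$ and $j$ we have $M_{2^j}(\boldsymbol\ell_t;\theta_{t,j},\beta_j)\le\Delta v_t$, with equality if $\theta_{t,j}>\theta_{t-1,j}$. Moreover, $v_T\le B_T^{\boldsymbol\beta}\le2v_T$.*

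**Proposition 2.3.** *For every $\boldsymbol\beta$ and every loss sequence, RANKADA guarantees $\mathcal R_T\le34v_T\le34B_T^{\boldsymbol\beta}$.*

*Proof.* Let $\Phi_t=\max_{\boldsymbol q\in\mathcal P(K)}\langle\boldsymbol q,\boldsymbol R_t\rangle-\Psi_{\boldsymbol\theta_t}(\boldsymbol q)$. Then $\Phi_0=0$, and $\boldsymbol p_t$ attains $\Phi_{t-1}$. Let $\boldsymbol q$ attain $\Phi_t$ and put $\boldsymbol\delta=\boldsymbol\theta_t-\boldsymbol\theta_{t-1}$. First-order optimality of $\boldsymbol p_t$ gives

$$\langle\boldsymbol q,\boldsymbol R_{t-1}\rangle-\Psi_{\boldsymbol\theta_{t-1}}(\boldsymbol q)\le\Phi_{t-1}-D_{\boldsymbol\theta_{t-1}}(\boldsymbol q,\boldsymbol p_t).$$

By linearity in $\boldsymbol\theta$,

$$\Phi_t-\Phi_{t-1}\le\big[\langle\boldsymbol w_t-\boldsymbol q,\boldsymbol\ell_t\rangle-D_{\boldsymbol\theta_t}(\boldsymbol q,\boldsymbol p_t)\big]+\big[D_{\boldsymbol\delta}(\boldsymbol q,\boldsymbol p_t)-\Psi_{\boldsymbol\delta}(\boldsymbol q)\big].$$

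The first bracket is at most $18\Delta v_t$ by Lemmas 2.1 and 2.2. The second equals $\langle\nabla\Psi_{\boldsymbol\delta}(\boldsymbol p_t),\boldsymbol p_t-\boldsymbol q\rangle-\Psi_{\boldsymbol\delta}(\boldsymbol p_t)$. It is at most $8\Delta v_t$, because $0\le\psi'_{\boldsymbol\delta}\le8\Delta v_t$ on $[0,1]$. Hence $\Phi_T\le26v_T$, and $R_{T,k}\le\Phi_T+\psi_{\boldsymbol\theta_T}(1)\le34v_T$. □

*Proof of the upper bounds in Theorems 1.2–1.4.* For Theorem 1.3, take $\boldsymbol\beta=\boldsymbol0$ in Proposition 2.3.

For Theorem 1.2, note that $c_k(\lambda)$ is nonincreasing in $k$. Grouping the ranks dyadically gives

$$\frac12\sum_jc_{2^j}(\lambda)\le\sum_{k=1}^K\frac{c_k(\lambda)}k\le2\sum_jc_{2^j}(\lambda).\tag{6}$$

Fix $\lambda$, and let $\beta_j$ be a witness for $c_{2^j}(\lambda)$ in Definition 1.1. Every sequence in $\mathcal L$ then has $B_T^{\boldsymbol\beta}\le\lambda T+\sum_jc_{2^j}(\lambda)$. Proposition 2.3 and (6) give $\mathcal V_T\le68\Gamma_T$.

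For Theorem 1.4, we only use that the $i$th largest absolute entry of each loss vector is at most $\sigma_i$. This holds both for hidden scales and for the norm ball. Put

$$s_i=\sigma_i\mathbf 1\{\sigma_i>\lambda\},\qquad\bar s=\frac1K\sum_is_i,\qquad q_k=\frac1k\sum_{i\le k}s_i^2.$$

The $i$th largest absolute entry of $\boldsymbol\ell^\circ$ is at most $2\lambda+s_i+\bar s$, and $\bar s^2\le q_K\le q_k$. The function $H_\theta$ is 1-Lipschitz, increasing in $|x|$, and at most $x^2/\theta$. It follows that $M_k(\boldsymbol\ell;q_k/\lambda,0)\le6\lambda$, also when $q_k=0$. Since $\sum_jq_{2^j}\le2Q(\lambda)$,

$$v_t\le B_t\le6\lambda t+2Q(\lambda)/\lambda\qquad\text{for all }\lambda>0.\tag{7}$$

Thus $\mathcal R_T\le204G_T$. Finally, $Q(\lambda)\le Q(0)\le Q(\lambda)+\lambda^2(1+\ln K)$, which gives the two estimates of $G_T$ when $T\ge1+\ln K$. □

### 2.1 Examples

**All $p$-norms at once.** For $p\ge2$, Hölder's inequality gives $M_k(\boldsymbol\ell;\theta,0)\le k^{-2/p}\|\boldsymbol\ell^\circ\|_p^2/\theta$. Take $\theta_j$ proportional to $2^{-2j/p}$ in (2), and use $\sum_j2^{-2j/p}\le p$. This yields $B_T\le2\inf_{p\ge2}\sqrt{p\sum_t\|\boldsymbol\ell_t^\circ\|_p^2}$.

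**Talagrand's example.** For $\sigma_k=(1+\ln k)^{-1/2}$ and $\lambda<1$, we have $Q(\lambda)\asymp\ln(2+\min\{\lambda^{-2},\ln K\})$. Therefore

$$G_T\asymp\sqrt{T\ln(2+\min\{T,\ln K\})}.$$

For large $K$ and $T\ge\ln K$, this is $\sqrt{T\ln\ln K}$. The best $p$-norm bound, $\inf_p\sqrt{pT}\,\|\boldsymbol\sigma\|_p$, is at least of order $\sqrt{T\ln K/\ln\ln K}$. With known labels, minimax duality [Abernethy et al., 2009] bounds the regret by the largest expected maximum of $K$ martingales whose increments have ranges $2\sigma_k$. This is $O(\sqrt T)$ by the Azuma–Hoeffding inequality and a union bound. Hiding the labels thus costs an unbounded factor.

**One outlier per round.** Let $2\le b\le K$, and let $\mathcal L$ consist of the vectors in $[0,b]^K$ with at most one entry above 1. For $\lambda\le1$, take $\beta=\lambda$ and $\theta=\lambda^{-1}(1+b^2/(b+k))$. Centered entries of absolute value at most 2 contribute at most $6\lambda$ each to the sum in (1). The one possible larger entry contributes at most $\lambda k$. Hence $c_k(7\lambda)\le\theta$.

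Conversely, let $k\le K/2$ and suppose that $M_k\le\lambda$ on $\mathcal L$. The vector with $k$ zeros and $K-k$ ones forces $\beta\le2\lambda$ and $\theta+\frac12\ge1/(4\lambda)$. The vector $b\boldsymbol e_1$ then forces $\theta+b\ge b^2/(4\lambda(k+2b))$. For all sufficiently large $T$, Theorem 1.2 gives

$$\mathcal V_T(\mathcal L)\asymp\sqrt{T(\ln K+b\ln b)}.$$

In comparison, the two-sided scales $(b,1,\dots,1)$ give $\sqrt{T(\ln K+b^2)}$.

## 3 Lower Bounds

We play the rounds in blocks and discard half of the experts after each block, as in the lower bound of Ben-David et al. [2009]. Permutation invariance lets the adversary concentrate the largest entries of a loss vector on the survivors, so the stakes rise as the field shrinks.

**Moves.** A *move of order* $k\le K/2$ is a pair $(\boldsymbol\ell,S)$ with $|S|\le k$ such that the entries $\ell_i^\circ$, $i\in S$, are all positive or all negative. The set $S$ may be empty. For $i\in S$, let $z_i$ be $\ell_i$ minus the average of the entries outside $S$. Since $z_i=\ell_i^\circ+(K-|S|)^{-1}\sum_{m\in S}\ell_m^\circ$,

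$$|z_i|\ge|\ell_i^\circ|\qquad\text{and}\qquad\sum_{i\in S}z_i=\frac K{K-|S|}\sum_{i\in S}\ell_i^\circ.\tag{8}$$

A random move is *admissible* if $\mathbf E\sum_{i\in S}z_i\le0$. Its *stake* $Z$ is a uniformly chosen element of the list $(z_i)_{i\in S}$, after padding the list with zeros to length $k$.

**The tournament.** The rounds are divided into consecutive, possibly empty, stages $j=J-1,\dots,0$. At the start of stage $j$, there are $2^{j+1}$ live experts, arranged in $2^j$ pairs. In each round of the stage, the adversary independently draws a move $(\boldsymbol\ell,S)$ of order $2^j$ and plays a random permutation of $\boldsymbol\ell$:

- The entries in $S$ go to distinct, uniformly chosen pairs, each to an independently and uniformly chosen member.
- The other entries are distributed uniformly among the remaining experts.

An expert that receives entry $i\in S$ is charged $z_i$, and all others are charged zero. At the end of the stage, the member of each pair with the smaller total charge in that stage survives. Fair coins break ties.

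The next two lemmas are proved in Appendix B. In both, the $\varepsilon_t$ are independent uniform signs, independent of the $Z_t$.

**Lemma 3.1.** *If all moves are admissible and round $t$ has stake $Z_t$, every algorithm satisfies*

$$\mathbf E[\mathcal R_T]\ge\frac12\sum_j\mathbf E\Big|\sum_{t\text{ in stage }j}\varepsilon_tZ_t\Big|.$$

**Lemma 3.2.** *Let $Z_1,\dots,Z_n$ be independent and bounded, let $\theta>0$, and let $0<h\le\sum_t\mathbf EH_\theta(Z_t)$. If $h\le\theta/2$ or $n=1$, then $\mathbf E|\sum_t\varepsilon_tZ_t|\ge h/\sqrt3$.*

*Proof of the lower bound in Theorem 1.3.* Run parameter-free RANKADA on the given sequence, and put $\delta_{t,j}=\theta_{t,j}-\theta_{t-1,j}$. If $\delta_{t,j}>0$, Lemma 2.2 gives $M_{2^j}(\boldsymbol\ell_t;\theta_{t,j},0)=\Delta v_t$. Splitting the maximizing set by sign, we find a move $(\boldsymbol\ell_t,S_{t,j})$ of order $2^j$ with

$$2^{-j}\sum_{i\in S_{t,j}}H_{\theta_{t,j}}(\ell_{t,i}^\circ)\ge\Delta v_t/2.$$

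Independently assign each round $t$ with $\Delta v_t>0$ to stage $j$ with probability $\delta_{t,j}/\Delta v_t$. These probabilities sum to one by (5). In that stage, use the move $(\pm\boldsymbol\ell_t,S_{t,j})$ with a uniform sign, which makes it admissible. Rounds with $\Delta v_t=0$ go to any stage, with $S=\emptyset$. The tournament always produces a rearrangement of the given sequence.

Fix $j$ with $\theta=\theta_{T,j}>0$. Let $Z_{t,j}$ be the stake of round $t$ if it is assigned to stage $j$, and zero otherwise. These variables are independent over $t$. By (8) and the inequality $H_\theta\ge(\theta_{t,j}/\theta)H_{\theta_{t,j}}$,

$$\sum_t\mathbf EH_\theta(Z_{t,j})\ge\frac1{2\theta}\sum_t\delta_{t,j}\theta_{t,j}\ge\frac1{2\theta}\int_0^\theta x\,\mathrm dx=\frac\theta4.$$

Apply Lemma 3.1 conditionally on the assignment, average over assignments, and use Lemma 3.2 with $h=\theta/4$. We obtain

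$$\mathbf E[\mathcal R_T]\ge\sum_j\frac{\theta_{T,j}}{8\sqrt3}\ge\frac{v_T}{14}\ge\frac{B_T}{28}.\qquad\square$$

For Theorem 1.2 we cannot negate losses. Instead, the adversary offsets losses of the live experts with occasional gains. The following lemma, proved in Appendix B, shows that this is possible whenever the margin condition fails.

**Lemma 3.3.** *Let $k\le K/2$ and $0<\theta<c_k(\lambda)$. There is an admissible random move of order $k$, with loss vector in $\mathcal L$, whose stake satisfies $\mathbf EH_\theta(Z)\ge\lambda/4$.*

*Proof of the lower bound in Theorem 1.2.* Moves with $S=\emptyset$ show that $\mathcal V_T\ge0$, so assume $\Gamma_T>0$. Let $\lambda=\Gamma_T/(3T)$. The definition of $\Gamma_T$ and (6) give $\sum_jc_{2^j}(\lambda)\ge\Gamma_T/3=\lambda T$. We can therefore choose stage lengths $n_j\le\lceil c_{2^j}(\lambda)/\lambda\rceil$ that sum to $T$.

For a nonempty stage, choose $\theta$ with $(n_j-1)\lambda<\theta<c_{2^j}(\lambda)$, and use the move of Lemma 3.3 in every round. Set $h=n_j\lambda/4$. Either $n_j=1$ or $h\le\theta/2$, so Lemma 3.2 applies. All loss vectors played lie in $\mathcal L$. Lemma 3.1 then gives $\mathbf E[\mathcal R_T]\ge\lambda T/(8\sqrt3)\ge\Gamma_T/42$. □

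*Proof of the lower bound in Theorem 1.4.* We use Khintchine's inequality $\mathbf E|\sum_t\varepsilon_ta_t|\ge\|\boldsymbol a\|_2/\sqrt2$ [Szarek, 1976]. Let $\lambda=G_T/(2T)$, so that $Q=Q(\lambda)\ge\lambda G_T/2$. As before, put $s_k=\sigma_k\mathbf 1\{\sigma_k>\lambda\}$.

If $s_1^2\ge Q/2$, give one expert independent uniform losses $\pm\sigma_1$, and give the others zero. The expected regret is at least $\sigma_1\sqrt{T/8}\ge G_T/8$.

Otherwise, dyadic grouping gives $\sum_js_{2^{j+1}}^2\ge Q/2$. In stage $j$, use the move $(-\sigma_{2^{j+1}}\boldsymbol1_S,S)$ with $|S|=2^j$ for $n_j\le\lfloor s_{2^{j+1}}^2/\lambda^2\rfloor$ rounds. Make $\sum_jn_j$ as large as possible subject to $\sum_jn_j\le T$, and fill any remaining rounds with zero losses. Stage $j$ contributes at least $\sigma_{2^{j+1}}\sqrt{n_j/8}\ge\lambda n_j/\sqrt8$ in Lemma 3.1. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$,

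$$\mathbf E[\mathcal R_T]\ge\frac1{\sqrt8}\min\Big\{\lambda T,\frac Q{4\lambda}\Big\}\ge\frac{G_T}{23}.$$

Every resulting sequence has hidden scales $\boldsymbol\sigma$. To see this, give the champion rank 1, the experts eliminated in stage $j$ the ranks $2^j+1,\dots,2^{j+1}$, and the others the remaining ranks. In the norm setting, every vector used in either case lies in the unit ball. □

## 4 Stochastic Luckiness without Labels

The derivative of our regularizer takes values in $[0,8v_t]$. The optimality conditions of Step 1 therefore imply, for the parameter-free algorithm and all experts $k$ and $i$, that

$$w_{t+1,k}>0\quad\Longrightarrow\quad L_{t,k}-L_{t,i}\le8v_t.\tag{9}$$

Under a gap, the best expert builds a linear lead, while $v_t$ is sublinear by (7). All other weights eventually become exactly zero. Appendix C quantifies this and proves Theorem 1.5. For Talagrand's example, the bound is $O(d^{-1}\ln(2+1/d))$. It does not depend on $K$, although the algorithm is given neither a prior nor the scales.

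## 5 Matrix Losses

In the matrix game, the learner plays a $K\times K$ density matrix $P_t$ and observes a Hermitian loss $A_t$. The regret is $\sum_t\operatorname{tr}(P_tA_t)-\lambda_{\min}(\sum_tA_t)$. For entropic algorithms, matrix regret bounds are known to match their vector counterparts [Warmuth and Kuzmin, 2012; see also Koolen et al., 2011]. The same holds for our parameter-free bound, up to a constant.

Matrix RANKADA plays a density matrix minimizing $\operatorname{tr}(P\sum_{s<t}A_s)+\operatorname{tr}\psi_{\boldsymbol\theta_{t-1}}(P)$. It applies Steps 3 and 4, with $\boldsymbol\beta=\boldsymbol0$, to the vector of eigenvalues of $A_t$.

**Theorem 5.1.** *Let $B_T$ be computed from the eigenvalues of $A_1,\dots,A_T$. Matrix RANKADA has regret at most $52B_T$. Every algorithm has regret at least $B_T/28$ on some sequence obtained by reordering, negating, and separately conjugating these matrices by unitaries.*

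The proof is in Appendix D. For any set of Hermitian losses closed under unitary conjugation and negation, the matrix game and its diagonal restriction thus have the same minimax regret up to a universal factor. Theorem 1.4 then gives its order for every unitarily invariant norm ball.

## 6 Computation

In Step 1, the positive weights satisfy $\psi'_{\boldsymbol\theta}(p_k)=a-L_{t-1,k}$ for a common scalar $a$. Since $\psi'_{\boldsymbol\theta}$ is piecewise linear with $J$ pieces on $[0,1]$, this is a monotone search in one variable. Step 3 consists of an outer monotone search for $\lambda$ and an inner one for each $\vartheta_j(\lambda)$. Evaluating all the $M_{2^j}$ once takes $O(K\ln K)$ operations. Our analysis assumes that these scalar equations are solved exactly.

## 7 Discussion

Under permutation invariance, learning rates that depend only on the current weight, together with mixing toward the average expert, attain the minimax regret up to a constant factor. We have not tried to optimize the constants.

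**Scope of the optimality claim.** Theorem 1.3 compares $B_T$ with bounds that are invariant under rearrangements. It makes no comparison with bounds that follow a particular expert across rounds, or with the algorithm-dependent variances of AdaHedge and MUSCADA. For sets that are not closed under negation, we tune $\boldsymbol\beta$ to the set and the horizon, and we prove no matrix analog of Theorem 1.2.

**Gap and Massart's condition.** Theorem 1.5 needs a positive gap and finitely many experts. It does not address the question of Pérez-Ortiz and Koolen [2022] about countably many experts under Massart's condition.

**Open problem.** Our adversary reorders the rounds so that those suited to a large field of experts come first. If the order is prescribed, the minimax regret may be smaller than $B_T$. Is there one algorithm that is optimal up to a constant for every ordered sequence of sorted loss magnitudes?

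## A Algorithm Analysis

### A.1 Proof of Lemma 2.1

We begin with two elementary facts. First,

$$u|x|-\theta u^2\le H_\theta(x)\qquad\text{for }u\in[0,1].\tag{10}$$

Indeed, for $x\ge0$ and $z=u\theta$,

$$x^2-(ux-\theta u^2)(\theta+x)=(1-u)(x^2-xz)+z^2\ge(1-u)(x^2-xz+z^2)\ge0.$$

Second, let $n_j$ be the number of coordinates of a distribution $\boldsymbol p$ with $j(p_i)=j$. By (3) and $K4^{-J}\le3/4$,

$$\sum_j4^{-j}(n_j+2^j)\le4\sum_iy(p_i)+2\le4(1+K4^{-J})+2\le9.\tag{11}$$

Let $\lambda=\max_jM_{2^j}(\boldsymbol\ell;\theta_j,\beta_j)$ and $F_{j,i}=(H_{\theta_j}(\ell_i^\circ)-\beta_j\ell_i^\circ)_+$. For fixed $j$, any $n$ of the numbers $F_{j,i}$ sum to at most $\max\{n,2^j\}\lambda$. Hence (3) and (11) give, for every distribution $\boldsymbol p$,

$$\sum_iy(p_i)F_{j(p_i),i}\le9\lambda.\tag{12}$$

Write $D(b,a)$ for the Bregman divergence of $\psi_{\boldsymbol\theta}$. On $[0,4^{-j}]$ the derivative $\psi'_{\boldsymbol\theta}$ has slope at least $8\cdot4^j\theta_j$, so

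$$D(b,a)\ge4^{j+1}\theta_j(a-b)^2\qquad\text{for }a,b\in[0,4^{-j}].\tag{13}$$

For $a,b\in[0,1]$, let $m=\max\{a,b\}$, $j=j(m)$, and $u=|a-b|/y(m)\le1$. By (3), (13), and (10),

$$|a-b|\,|x|-D(b,a)\le y(m)\big(u|x|-\theta_ju^2\big)\le y(m)H_{\theta_j}(x).\tag{14}$$

Both $\boldsymbol w(\boldsymbol p)$ and $\boldsymbol q$ are distributions, and the entries of $\boldsymbol\ell^\circ$ sum to zero. The left side of the lemma is therefore $\sum_iE_i$, where

$$E_i=(p_i-q_i)\ell_i^\circ-D(q_i,p_i)-\mu_i\ell_i^\circ.$$

Suppose that $\ell_i^\circ\ge0$. If $\mu_i=p_i$, then $E_i\le0$. Otherwise $\mu_i=\beta_{j(p_i)}y(p_i)$. The first two terms of $E_i$ have a nonpositive sum if $q_i\ge p_i$, and are bounded by (14) with $m=p_i$ if $q_i<p_i$. In all cases, $E_i\le y(p_i)F_{j(p_i),i}$.

Suppose that $\ell_i^\circ<0$, so that $F_{j,i}=H_{\theta_j}(\ell_i^\circ)+\beta_j|\ell_i^\circ|$ for every $j$. The last term of $E_i$ is at most $y(p_i)F_{j(p_i),i}$. The first two have a nonpositive sum if $q_i\le p_i$. Otherwise their sum is at most $y(q_i)F_{j(q_i),i}$, by (14) with $m=q_i$.

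Thus $E_i\le y(p_i)F_{j(p_i),i}+y(q_i)F_{j(q_i),i}$ for every $i$. Applying (12) to $\boldsymbol p$ and to $\boldsymbol q$ finishes the proof. □

### A.2 Proof of Lemma 2.2

If $\boldsymbol\ell_t^\circ=\boldsymbol0$, all the $M_{2^j}$ vanish. Otherwise $\boldsymbol\ell_t^\circ$ has a negative entry, so $M_{2^j}(\boldsymbol\ell_t;\theta,\beta_j)>0$ for all $\theta$. The maximum in (1) can then be restricted to nonempty subsets of the support of $\boldsymbol\ell_t^\circ$. This shows that $M_{2^j}$ is continuous and strictly decreasing in $\theta$.

Let $m\ge0$ be the largest of the limits of these $J$ functions as $\theta\to\infty$. On $(m,\infty)$, the left side of (5) is finite, continuous, and nonincreasing. It tends to infinity as $\lambda\downarrow m$ and vanishes for large $\lambda$. So (5) has a unique solution. The inequality $M_{2^j}\le\Delta v_t$ holds by construction. Equality for the increased coordinates follows from minimality and continuity.

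Choosing $\boldsymbol\theta=\boldsymbol\theta_T$ in (2) gives $B_T^{\boldsymbol\beta}\le2v_T$. For the other inequality, fix any $\boldsymbol\theta^*$ and let $\lambda_t^*=\max_jM_{2^j}(\boldsymbol\ell_t;\theta_j^*,\beta_j)$. The rounds with $\Delta v_t\le\lambda_t^*$ contribute at most $\sum_t\lambda_t^*$ to $v_T$. In any other round, each increased coordinate $j$ satisfies

$$M_{2^j}(\boldsymbol\ell_t;\theta_{t,j},\beta_j)=\Delta v_t>M_{2^j}(\boldsymbol\ell_t;\theta_j^*,\beta_j),$$

and hence $\theta_{t,j}<\theta_j^*$. The increases of coordinate $j$ in these rounds therefore total at most $\theta_j^*$. By (5), these rounds contribute at most $\sum_j\theta_j^*$ to $v_T$. Taking the infimum over $\boldsymbol\theta^*$ gives $v_T\le B_T^{\boldsymbol\beta}$. □

## B Tournament Analysis

### B.1 Proof of Lemma 3.1

Let $k^\dagger$ be the champion and $\boldsymbol x_t$ the vector of charges in round $t$. Neither $\boldsymbol w_t$ nor $k^\dagger$ depends on how the entries outside $S$ are distributed in round $t$. Averaging over that distribution turns the loss vector into $\boldsymbol x_t$ plus a constant vector. Consequently,

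$$\mathbf E[\mathcal R_T]\ge\mathbf E[R_{T,k^\dagger}]=\sum_t\mathbf E\big[\langle\boldsymbol w_t,\boldsymbol x_t\rangle-x_{t,k^\dagger}\big].$$

Given the past, all live experts have the same expected charge, which is nonpositive by admissibility. All other experts have charge zero. Hence $\mathbf E\langle\boldsymbol w_t,\boldsymbol x_t\rangle$ is at least the expected average charge of the live experts.

Fix a stage and condition on the history up to its end. A survivor wins each later match that it reaches with conditional probability $1/2$. The champion is therefore uniformly distributed over the survivors.

The contribution of the stage is thus at least the expected average, over pairs, of the mean total charge of the pair minus its smaller total charge. For each pair, this is half the absolute difference of its two totals. That difference has the law of $\sum_t\varepsilon_tZ_t$, where the sum runs over the stage and the stakes are independent. □

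### B.2 Proof of Lemma 3.2

For $n=1$, use $|Z_1|\ge H_\theta(Z_1)$. Otherwise, put

$$\rho=\frac h{\sum_t\mathbf EH_\theta(Z_t)}\le1,\qquad U_t=\frac{\rho|Z_t|}{\theta+|Z_t|}\in[0,1].$$

Then $\sum_t\mathbf E[|Z_t|U_t]=h$ and $\sum_t\mathbf EU_t^2\le h/\theta\le1/2$. By the Cauchy–Schwarz inequality, independence, and Jensen's inequality,

$$\mathbf E\|\boldsymbol Z\|_2\ge\sum_t\mathbf E\frac{|Z_t|U_t}{\sqrt{1+\sum_{s\ne t}U_s^2}}\ge\frac h{\sqrt{3/2}}.$$

Khintchine's inequality, applied conditionally on $\boldsymbol Z$, loses a further factor $\sqrt2$. □

### B.3 Proof of Lemma 3.3

Let $a$ be the maximum of $\frac1k\sum_{i\in S}|\ell_i^\circ|$ over $\boldsymbol\ell\in\mathcal L$ and sets $S$ of at most $k$ negative entries of $\boldsymbol\ell^\circ$. By compactness, it is attained by a move $(\boldsymbol\ell',S')$. If $a\le\lambda/2$, then $M_k(\boldsymbol\ell;0,1)\le2a\le\lambda$ on $\mathcal L$, which contradicts $c_k(\lambda)>0$. Hence $\beta=\lambda/(2a)<1$.

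Since $\theta<c_k(\lambda)$, there are $\boldsymbol\ell\in\mathcal L$ and a set $S$ with $|S|\le k$ such that

$$\frac1k\sum_{i\in S}\{H_\theta(\ell_i^\circ)-\beta\ell_i^\circ\}>\lambda.$$

Let $S^+$ and $S^-$ be the parts of $S$ where $\boldsymbol\ell^\circ$ is positive and negative. Put $h^\pm=\frac1k\sum_{i\in S^\pm}H_\theta(\ell_i^\circ)$ and $m=\frac1k\sum_{i\in S^+}\ell_i^\circ$. The linear terms on $S^-$ contribute at most $\beta a=\lambda/2$, so

$$h^-+h^+-\beta m>\lambda/2.$$

If $h^-\ge\lambda/4$, the move $(\boldsymbol\ell,S^-)$ has both required properties by (8).

Otherwise, $h^+>\lambda/4+\beta m=\lambda(a+2m)/(4a)$. Use $(\boldsymbol\ell,S^+)$ with probability $r=a/(a+2m)$, and $(\boldsymbol\ell',S')$ otherwise. Because $k\le K/2$, the factor $K/(K-|S|)$ in (8) lies in $[1,2]$. Therefore

$$\frac1k\mathbf E\sum_iz_i\le2rm-(1-r)a=0\qquad\text{and}\qquad\mathbf EH_\theta(Z)\ge rh^+\ge\frac\lambda4.\qquad\square$$

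## C Luckiness: Proof of Theorem 1.5

Relabel the experts so that $\tau$ is the identity, and write $d_k=\mathbf E[\ell_{1,k}-\ell_{1,k^*}]$. Let $\lambda=d/200$, $Q=Q(\lambda)$, and $t_0=\lceil12800\,Q/d^2\rceil$. Since $d\le2\sigma_1$, we have $Q\ge\sigma_1^2\ge d^2/4$, and so $t_0\lesssim Q/d^2$. By Proposition 2.3 and (7), the regret at any time up to $t_0$ is $O(Q/d)$.

For $t\ge t_0$, inequality (7) gives $8v_t<dt/2$. Fix $g\ge d$, and suppose that an expert with $d_k\ge g$ has positive weight in round $t+1$. By (9), $L_{t,k}-L_{t,k^*}<gt/2$. Some cumulative loss $L_{t,i}$ therefore deviates from its mean by more than $gt/4$.

This is impossible if $\sigma_i\le\lambda$. If $\sigma_i>\lambda$, then $\sigma_i^2\ln(i+1)\le Q$ by monotonicity of the scales. By Hoeffding's inequality and a union bound, the event has probability at most

$$\sum_{i:\,\sigma_i>\lambda}2\mathrm e^{-g^2t/(32\sigma_i^2)}\le2\sum_{i\ge1}(i+1)^{-g^2t/(32Q)}\le6\cdot2^{-g^2t/(32Q)}.$$

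The last step uses $g^2t/(32Q)\ge2$. Summing over $t\ge t_0$, the expected number of rounds after $t_0$ in which an expert with $d_k\ge g$ has positive weight is at most $280\,Q/g^2$.

The expected regret to $k^*$ in round $t$ is $\mathbf E\sum_kw_{t,k}d_k$. This is at most the expected largest gap in the support of $\boldsymbol w_t$. The rounds after $t_0$ thus contribute at most

$$\int_0^\infty\frac{280\,Q}{\max\{g,d\}^2}\,\mathrm dg=\frac{560\,Q}d.\qquad\square$$

## D Matrices: Proof of Theorem 5.1

Against diagonal losses only the diagonal of $P_t$ matters, so the lower bound follows from Theorem 1.3.

For the upper bound, recall that $P\mapsto\operatorname{tr}\psi_{\boldsymbol\theta}(P)$ is convex with gradient $\psi'_{\boldsymbol\theta}(P)$. Denote its Bregman divergence by $D_{\boldsymbol\theta}$. Let $A$ be Hermitian with eigenvalue vector $\boldsymbol\ell$, and put $\lambda=\max_jM_{2^j}(\boldsymbol\ell;\theta_j,0)$. We claim that all density matrices $P,P'$ satisfy

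$$\operatorname{tr}((P-P')A)-D_{\boldsymbol\theta}(P',P)\le36\lambda.\tag{15}$$

Given (15), the proof of Proposition 2.3 applies with trace inner products, since $0\preceq\psi'_{\boldsymbol\delta}(P)\preceq8\Delta v_tI$. It yields regret at most $(36+8+8)v_T\le52B_T$.

To prove (15), subtract a multiple of the identity so that $A$ has trace zero. Its singular values $s_1\ge\dots\ge s_K$ are then the sorted absolute entries of $\boldsymbol\ell^\circ$. Take spectral decompositions $P=\sum_ap_a\boldsymbol u_a\boldsymbol u_a^*$ and $P'=\sum_bq_b\boldsymbol v_b\boldsymbol v_b^*$. Expanding in these bases gives

$$D_{\boldsymbol\theta}(P',P)=\sum_{a,b}|\boldsymbol u_a^*\boldsymbol v_b|^2D(q_b,p_a),\qquad\boldsymbol u_a^*(P-P')\boldsymbol v_b=(p_a-q_b)\,\boldsymbol u_a^*\boldsymbol v_b.$$

Let $\Pi_j$ project onto the span of the $\boldsymbol u_a$ with $j(p_a)=j$, and define $\Pi_j'$ likewise for $P'$. Call their ranks $n_j$ and $n_j'$, and write $\Pi_{>j}$ and $\Pi'_{\ge j}$ for the corresponding sums of projections. Then $P-P'=\sum_j(X_j+Y_j)$, where

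$$X_j=\Pi_j(P-P')\Pi'_{\ge j},\qquad Y_j=\Pi_{>j}(P-P')\Pi'_j.$$

These two blocks involve only eigenvalues $p_a,q_b\le4^{-j}$. Each therefore has operator norm at most $2\cdot4^{-j}$, and (13) gives

$$D_{\boldsymbol\theta}(P',P)\ge\sum_j4^{j+1}\theta_j\big(\|X_j\|_F^2+\|Y_j\|_F^2\big).$$

The matrix $X_j$ has rank at most $n_j$. Write its $n_j$ largest singular values as $2\cdot4^{-j}r_i$ with $r_i\in[0,1]$. Von Neumann's trace inequality bounds $|\operatorname{tr}(X_jA)|$ by the inner product of the sorted singular values. Together with (10), it gives

$$|\operatorname{tr}(X_jA)|-4^{j+1}\theta_j\|X_j\|_F^2\le2\cdot4^{-j}\sum_{i\le n_j}(r_is_i-8\theta_jr_i^2)\le2\cdot4^{-j}\sum_{i\le n_j}H_{\theta_j}(s_i)\le2\cdot4^{-j}(n_j+2^j)\lambda.$$

The same holds for $Y_j$ with $n_j'$ in place of $n_j$. Summing over $j$ and applying (11) to both spectra proves (15). □
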